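# The critical energy of metastable configurations on the cubic Bethe lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the configurations stable under single spin flips for Ising spins with couplings $\pm1$ on a random graph of connectivity three. For the binary spin glass we prove that the quenched entropy equals the annealed one at all energies between $E_*=(9-18\sqrt2)/14=-1.1754\ldots$ and $-3/5$. The lower endpoint is optimal: below it the two entropies differ by at least a constant times $(E_*-E)^4$. This corrects the critical energy $-15/14$ found by Pagnani, Parisi and Ratiéville. The equality extends to every antiferromagnetic bias, to every bias at zero magnetization, and to the pure ferromagnet when $E\ge-15/14$. For the spin glass, the antiferromagnet and the ferromagnet, we also show that the annealed formula fails at the highest energies where it is positive.

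## I. Introduction

The mean number of metastable configurations of a spin glass is often easy to compute. It is much harder to decide when this annealed value describes a typical sample. For the Sherrington–Kirkpatrick model, Bray and Moore [1] argued that it does so above a certain energy, below which the metastable configurations become correlated.

On random graphs of fixed connectivity the annealed entropy was computed by Dean [2] for the binary spin glass, and by Lefèvre and Dean [3] for the ferromagnet. Pagnani, Parisi and Ratiéville [4] then treated the quenched entropy by the cavity method (see also [5,6]). For binary couplings and connectivity three, they located a critical energy at $-15/14$. They expected the annealed formula to be exact above it, and observed below it a splitting that seemed exponential. They also stated that an antiferromagnetic bias makes no difference.

The rigorous results closest to this question concern other graphs. Gamarnik and Li [7] applied the second moment method to locally optimal cuts of Erdős–Rényi graphs. Dandi, Gamarnik and Zdeborová [8] and Minzer, Sah and Sawhney [9] treated diverging connectivity, with a numerical solution of the resulting variational problem. We know of no earlier proof of the value of the quenched entropy at connectivity three.

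Here we solve the second moment problem for this lattice by hand and find how far down the annealed formula holds. It remains exact until $E_*=-1.1754\ldots$, and no further. The value $-15/14$ marks a ferromagnetic instability, which leaves no trace in the entropy of the spin glass.

Section II states the results. Section III sets up the moment equations, and section IV solves them for two configurations. Section V passes to a typical sample. Sections VI and VII prove that the formula fails at low and at high energy.

## II. The model and the results

Let $G$ be a uniform simple 3-regular graph on $N$ vertices, $N$ even, and let

$$\mathcal H(\sigma)=-\sum_{uv\in G}J_{uv}\sigma_u\sigma_v .$$

The couplings $J=\pm1$ are independent, with law $\lambda(J)=(1+\kappa J)/2$ and $-1\le\kappa\le1$. The values $\kappa=0,-1,1$ give the spin glass, the antiferromagnet and the ferromagnet.

Put $\tau_{uv}=J_{uv}\sigma_u\sigma_v$. An edge is *satisfied* if $\tau=1$ and *frustrated* otherwise. A configuration is metastable exactly when its frustrated edges form a matching, and we call their endpoints *matched*. If $p\in[0,1/3]$ is the fraction of frustrated edges, the energy density is $E=-3/2+3p$. We use $E$, $p$ and $r=p/(1-p)$ interchangeably. The annealed entropy of [2] is

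$$S_{\rm ann}(E)=s(p)=-(1-3p)\ln(1-3p)-\tfrac32p\ln p+\tfrac32(1-p)\ln(1-p)-\tfrac12\ln2. \tag{1}$$

It is strictly concave. Its maximum is $\frac12\ln\frac85$, at $p=1/5$, and its larger zero is $E_+=-0.5699\ldots$. The energy $E_*$ corresponds to the positive root $r_*=(3\sqrt2-4)/2$ of $2r^2+8r-1$. The energy $-3/5$ corresponds to $r=3/7$.

Let $\mathcal N(E,\delta)$ count the metastable configurations with $|\mathcal H/N-E|\le\delta$. We write $S_C(E)=S$ if, for every $\epsilon>0$ and all small enough $\delta>0$,

$$e^{N(S-\epsilon)}\le\mathcal N(E,\delta)\le e^{N(S+\epsilon)}$$

with probability tending to one (w.h.p.). We write $S_C(E)\le S$ if the second inequality holds. The entropy at zero magnetization, $S^0_C(E)$, is defined in the same way with the extra condition $|\sum_v\sigma_v|\le\delta N$.

**Theorem 1.** *Let $E_*\le E\le-3/5$. Then $S_C^0(E)=S_{\rm ann}(E)$ for every $\kappa$. Moreover $S_C(E)=S_{\rm ann}(E)$ if $\kappa\le0$, or if $\kappa=1$ and $E\ge-15/14$. For $\kappa\le0$ and for $\kappa=1$, the total number of metastable configurations is w.h.p. $(8/5)^{N/2+o(N)}$.*

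**Theorem 2.** *For $\kappa=0$ there is $c>0$ such that*

$$S_C(E)\le S_{\rm ann}(E)-c\,(E_*-E)^4\qquad(-3/2\le E<E_*).$$

*At each of these energies, $S_C$ for $\kappa=-1$ and $S_C^0$ for $\kappa=1$ are also strictly smaller than $S_{\rm ann}$.*

**Theorem 3.** *For $\kappa\le0$ and for $\kappa=1$ there is $E_1<E_+$ such that w.h.p. no metastable configuration has energy density above $E_1$.*

For $\kappa=-1$ the metastable configurations are the locally maximal cuts of $G$. For $\kappa=1$ the nonconstant ones are its matching cuts. In particular, the largest matching cut of a random cubic graph has w.h.p. between $(0.45-o(1))N$ and $0.4651N$ edges.

## III. The moment equations

### A. Counting by types

We generate $G$ by pairing $3N$ half-edges uniformly, and call a configuration metastable if each vertex has at most one frustrated half-edge. The graph is simple with probability bounded away from zero, so statements holding w.h.p. carry over to the simple graph [10].

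Consider $k=1$ or $2$ metastable configurations of one sample. Label each vertex by $(\sigma;\tau_1,J_1;\tau_2,J_2;\tau_3,J_3)$, where now $\sigma,\tau_i\in\{\pm1\}^k$. The *type* $\nu$ is the empirical law of the labels. Let $\eta$ be the law of the half-edge label $(\sigma,\tau_i,J_i)$, with $i$ uniform. A half-edge labelled $(\sigma,\tau,J)$ must be paired with one labelled $(J\sigma\tau,\tau,J)$, so $\eta$ is invariant under this involution.

Write $H$ for Shannon entropy. Up to polynomial factors, there are $e^{NH(\nu)}$ labellings of type $\nu$, and a uniform pairing is compatible with a given one with probability $e^{-3NH(\eta)/2}$. The mean number of $k$-tuples of a realizable type is therefore $e^{N\Phi(\nu)+O(\ln N)}$, where

$$\Phi(\nu)=H(\nu)-\tfrac32H(\eta)+\tfrac32\langle\ln\lambda(J)\rangle_\eta. \tag{2}$$

This is the usual vertex–edge functional [11]. There are polynomially many types, and $\Phi$ is continuous on the compact set of laws satisfying the constraints.

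For a law $\alpha$ of $(\tau_1,\tau_2,\tau_3)$, let $\hat\alpha$ be the law of a uniformly chosen coordinate, and put $\Gamma(\alpha)=H(\alpha)-\frac32H(\hat\alpha)$. Subadditivity of the conditional entropy of the couplings gives

$$\Phi(\nu)\le-\tfrac12H(\sigma)+\sum_\sigma\nu(\sigma)\Gamma(\alpha_\sigma)-\tfrac32K_J. \tag{3}$$

Here $\alpha_\sigma$ is the law of the three $\tau_i$ given $\sigma$, and $K_J=-H_\eta(J|\sigma,\tau)-\langle\ln\lambda\rangle_\eta\ge0$.

Since $k\le2$, every vertex has an edge satisfied in all $k$ configurations. This yields the following inequality, reminiscent of the one of Carlen, Lieb and Loss for permanents [12].

**Lemma 1.** *$\Gamma$ is concave on the laws of allowed triples.*

*Proof.* Let $K$ denote relative entropy. It suffices to show $K(\alpha\|\alpha')\ge\frac32K(\hat\alpha\|\hat\alpha')$ for $\alpha\ll\alpha'$, and to average this over the components $\alpha$ of a mixture $\alpha'$.

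Put $x=(\hat\alpha/\hat\alpha')^{1/2}$, and let $x_0$ be its value on an edge satisfied in all configurations. Every allowed triple obeys

$$x(\tau_1)x(\tau_2)x(\tau_3)\le\tfrac12x_0\Big(\sum_ix(\tau_i)^2-x_0^2\Big).$$

The $\alpha'$-mean of the product is thus at most $\frac12x_0(3-x_0^2)\le1$. By Jensen's inequality,
$$K(\alpha\|\alpha')\ge\Big\langle\ln\prod_ix(\tau_i)\Big\rangle_\alpha=\tfrac32K(\hat\alpha\|\hat\alpha').\qquad\square$$

### B. One configuration

Let $\nu_p$ be the following law. The spin is uniform, the couplings are i.i.d. with law $\lambda$, and the triple of $\tau_i$ is independent of both. Each of the three edges is the frustrated one with probability $p$.

This law extends to a process on the infinite cubic tree. Beyond a frustrated edge, both edges are satisfied. Beyond a satisfied edge, each of the two edges is the frustrated one with probability $r$, and neither is with probability $1-2r$. The couplings are independent, and the spins follow from $\sigma_v=J_{uv}\tau_{uv}\sigma_u$.

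**Lemma 2.** *Suppose that the magnetization is constrained to zero, or that $\kappa\le0$, or that $\kappa=1$ and $p\ge1/7$.*

*(a) For $k=1$ one has $\Phi\le s(p)$. If $0<p<1/3$, equality holds only at $\nu_p$.*

*(b) Let $0<p<1/3$ and $\epsilon>0$, and let $f$ be a function of the labelled neighbourhood of fixed radius of a vertex. Call a configuration exceptional if its average of $f$ differs from the mean on the tree by more than $\epsilon$. There is $c>0$ such that, for small $\delta$ and large $N$, the mean number of exceptional configurations in the corresponding window is at most $e^{N(s(p)-c)}$.*

*Proof.* (a) A law $\alpha$ with frustrated fraction $p'$ has $\Gamma(\alpha)\le s(p')+\frac12\ln2$, with equality only if it is exchangeable. At zero magnetization the claim follows from (3) and the strict concavity of $s$. Equality also forces the couplings to be i.i.d. and independent of the rest.

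In general, let $m_0$ and $m_1$ be the magnetizations of the unmatched and matched vertices. That of the satisfied half-edges is $m=[(1-3p)m_0+2pm_1]/(1-p)$. Let $D(m)=\sum_{j\ge1}m^{2j}/[2j(2j-1)]$, which is $\ln2$ minus the entropy of a spin of mean $m$. Then (3) gives

$$\Phi\le s(p)-(1-3p)D(m_0)-\tfrac32pD(m_1)+\tfrac32\big[(1-p)D(m)-K_J\big]. \tag{4}$$

Let $\kappa\le0$. The spins $\sigma,\tilde\sigma$ at the two ends of a satisfied edge have a common law $\pi$, of mean $m$. Jensen's inequality gives

$$H(\tilde\sigma|\sigma)+\langle\ln\lambda(\sigma\tilde\sigma)\rangle-H(\pi)\le\ln\sum_{\sigma,\tilde\sigma}\pi(\sigma)\pi(\tilde\sigma)\lambda(\sigma\tilde\sigma)=\ln\frac{1+\kappa m^2}2\le-\ln2 .$$

Hence $K_J\ge(1-p)D(m)$. So $\Phi\le s(p)$, and for $0<p<1/3$ equality requires $m_0=m_1=0$.

Let $\kappa=1$. Frustrated edges join opposite spins, so $m_1=0$ and $m=\gamma m_0$ with $\gamma=(1-3p)/(1-p)$. Since $D(\gamma m_0)\le\gamma^2D(m_0)$,

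$$\Phi\le s(p)+\tfrac12\gamma(1-7p)D(m_0). \tag{5}$$

For $0<p<1/3$ this is strict unless $m_0=0$. In both cases, equality in (a) brings us back to zero magnetization.

(b) By (a) and compactness, the types outside any neighbourhood of $\nu_p$ have a contribution of the required size. Given the labels, the pairing is uniform among the compatible ones. For types close to $\nu_p$, exploring the neighbourhood of a vertex shows that the conditional mean of the average of $f$ is within $\epsilon/2$ of its value on the tree. Switching two pairs changes the sum of $f$ by $O(1)$, so Azuma's inequality [10] makes the exceptional event exponentially unlikely. $\square$

Markov's inequality now gives the upper bounds in Theorem 1. For the total number at $\kappa=1$ we must also cover $p<1/7$. There (5) is at most the concave function $s(p)+\frac12(1-7p)\ln2$. Its tangent at $p=1/10$ stays below $0.22<\frac12\ln\frac85$ on $[0,1/7]$.

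## IV. Two configurations: an exactly solvable problem

**Proposition.** *Let $r_*\le r\le3/7$, with $\kappa$ arbitrary. If two configurations both have zero magnetization and frustrated fraction $p$, their joint type satisfies $\Phi\le2s(p)$. The same holds for limits of such types as the frustrated fraction tends to $p$.*

### A. The stationarity equations

Put $q=\sigma^1\sigma^2$. Both magnetizations vanish, so $H(\sigma)=\ln2+H(q)$. In (3) we drop $K_J$. By Lemma 1, the bound can only increase if we merge the two laws $\alpha_\sigma$ having the same $q$ and symmetrize over the three edges. This removes $\kappa$ from the problem.

An edge frustrated in exactly one configuration joins opposite values of $q$. The two configurations have equally many such edges. Hence the corresponding half-edges have the same mass $b$ for either configuration and either $q$. The vertices of class $q$ are then described by four masses:

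| frustrated edges at the vertex | number of patterns | mass of each |
|---|---|---|
| none | 1 | $n_q$ |
| one, in one configuration only | 6 | $u_q$ |
| a different one in each configuration | 6 | $v_q$ |
| the same one in both | 3 | $w_q$ |

The constraints are

$$\sum_q(n_q+6u_q+6v_q+3w_q)=1,\qquad u_q+2v_q=b,\qquad w_++w_-+2b=p.$$

The half-edges satisfied in both configurations have mass $a_q=n_q+4u_q+2v_q+2w_q$. We obtain $\Phi\le\Psi$, where

$$\Psi=-\tfrac12\ln2+\sum_q\Big[-n_q\ln n_q-6u_q\ln u_q-6v_q\ln v_q-\tfrac32w_q\ln w_q+\tfrac32a_q\ln a_q+3b\ln b\Big]. \tag{6}$$

Two independent copies of the spin and the $\tau_i$ under $\nu_p$ give the *product point*, where $\Psi=2s(p)$.

At a maximum of $\Psi$ all masses are positive. To see this, suppose first that both classes have positive mass, so that $a_\pm>0$. Move a fraction $\epsilon$ of the way to the product point. Every vanishing vertex mass contributes a positive multiple of $\epsilon\ln(1/\epsilon)$. A negative contribution of this order occurs only if $b=0$, and then the terms in $u_q,v_q,b$ have total coefficient $6\dot u_q+6\dot v_q-3\dot b=3\dot u_q>0$.

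If instead one class is empty, say $q=-$, move to $v_-=\epsilon$, $u_+=2\epsilon$, $w_+=p-4\epsilon$, $n_+=1-3p-6\epsilon$. This increases $\Psi$ by $3\epsilon\ln(1/\epsilon)+O(\epsilon)$.

The maximum therefore satisfies the Lagrange equations. There are positive $c,z,\mu_\pm$, with $\mu_+\mu_-=z^2$, such that

$$n_q=ca_q^{3/2},\quad u_q=n_qy_q,\quad v_q=n_qy_q^2,\quad w_q=c^2z^2a_q^2,\qquad y_q=\sqrt{\mu_qb/a_q}.$$

Set $A=cz\sqrt{a_+}$, $B=cz\sqrt{a_-}$, $\beta=c^2z^2b$, and

$$U=A+B,\qquad Q=AB,\qquad X=A^2+B^2 .$$

The equations for $b$ read $z\beta=A^3y_+(1+2y_+)=B^3y_-(1+2y_-)=Qy_+y_-$. They are equivalent to a linear system for $y_\pm$, whose solution is

$$(1-4Q)Ay_+=B(B+2A^2),\qquad(1-4Q)By_-=A(A+2B^2).$$

In particular $Q<1/4$. With $\zeta=z(1-4Q)^2$ we find

$$\beta=\frac{QM}\zeta,\qquad M=(A+2B^2)(B+2A^2)=Q+4Q^2+2U(X-Q). \tag{7}$$

The definition of $a_+$ gives $z(1-2A^2)=A(1+4y_++2y_+^2)$, that is,

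$$\zeta(1-2A^2)=A(1-8Q^2)+4(1-2Q)B^2+2B^5/Q. \tag{8}$$

The same equation holds with $A$ and $B$ exchanged. Finally, the energy constraint is

$$r=\frac{A^4+B^4+2\beta}{X+2\beta}. \tag{9}$$

If $A=B=\rho$, these equations give $\zeta=\rho(1+2\rho)^2$, $\beta=\rho^3$ and $r=\rho$. This is the product point. It remains to exclude $A\ne B$.

### B. The asymmetric solutions

Suppose $A\ne B$, and put $h_j=(A^{j+1}-B^{j+1})/(A-B)$. Then

$$h_4=X^2+XQ-Q^2,\qquad h_6=X^3+X^2Q-2XQ^2-Q^3.$$

The sum and the difference of the two equations (8) are

$$2\zeta(1-X)=U(1-8Q^2)+4(1-2Q)X+2(A^5+B^5)/Q, \tag{10}$$

$$\zeta UQ=2UQ(1-2Q)+h_4-\tfrac12Q(1-8Q^2). \tag{11}$$

Eliminating $\zeta$ between the two equations (8) gives

$$(1-8Q^2)(1+2Q)=4U(1-2Q)(1-2X)+2(h_4-2h_6)/Q.$$

This can be written $R=0$, where

$$R=(1-2X)g-(1-12Q^2-16Q^3),\qquad g=4U(1-2Q)+\frac{2X^2}Q+2X-4Q. \tag{12}$$

We distinguish three regions.

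**(i) If $U\le2r_*$, then $r<r_*$.** Write $\{A,B\}=\{\rho\pm t\}$, with $0<t<\rho\le r_*<1/7$. At fixed $U$, each term on the right of (10) is smallest at $t=0$, while $1-X$ is largest there. Hence $\zeta\ge\rho(1+2\rho)^2$.

At fixed $U$ we also have $\partial_Q(QM)=2Q+12Q^2+2U^3-12UQ\ge2Q(1-2U)>0$. So $QM\le\rho^4(1+2\rho)^2$, and $\beta\le\rho^3$. It follows that

$$A^4+B^4+2\beta(1-\rho)\le2\rho^3+12\rho^2t^2+2t^4<2\rho^3+2\rho t^2=\rho X.$$

By (9), $r<\rho\le r_*$.

**(ii) There is no solution with $U>2r_*$ and $X\le3/7$.** Fix $Q<3/14$ and regard $g$ as a function of $X\ge2Q$, with $U=\sqrt{X+2Q}$. Put $\xi=(1-2Q)/U$ and $\omega=X/Q\ge2$. Since $g>0$ and $g''<4/Q$,

$$g'^2-gg''>g'^2-4g/Q=4(\xi-3)^2+8(\omega+2)(\omega-1)>0.$$

Thus $(1-2X)g$ is log-concave in $X$. A solution would have $X_0<X\le3/7$, where $X_0=\max(2Q,4r_*^2-2Q)$. It suffices to prove $R(X_0)\ge0$ and $R(3/7)>0$.

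On the diagonal $X=2Q=2\rho^2$ one has

$$R=(1-4\rho^2)(1-2\rho^2)(2\rho^2+8\rho-1). \tag{13}$$

This gives $R(X_0)\ge0$ when $Q\ge r_*^2$. When $Q<r_*^2$, the point $X_0$ has $U=2r_*<1/4$. At this fixed $U$, and for $Q\le U^2/4$,

$$\partial_QR=-\frac{2U^4(1-2U^2)}{Q^2}+8U+16U^3-64UQ-24U^2+24Q+48Q^2<-28+3.$$

By (13), $R$ vanishes at $Q=r_*^2$. It is therefore positive for smaller $Q$.

At $X=3/7$, concavity of $U$ in $Q$ gives $U\ge0.65+1.25Q$ on $[0,3/14]$. We also use the tangent bounds $1/Q\ge16-64Q$ and $Q^3\ge3Q/64-1/256$. They give

$$7R\ge\frac{0.367}Q-3.55-4.2Q+74Q^2+112Q^3\ge74Q^2-22.5Q+1.88 .$$

The last polynomial has negative discriminant, so $R(3/7)>0$.

**(iii) If $X>3/7$, then $r>3/7$.** By (9), the claim is $X(7X-3)+8\beta-14Q^2>0$. It suffices to prove $4\beta>7Q^2$. By (7) and (11), this is the positivity of

$$Y=4UM-7\zeta UQ=X^2+XQ+\tfrac72Q-9Q^2-28Q^3-UQ(10-44Q).$$

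For $5/22\le Q<1/4$ we have $Y\ge X^2-Q/2>9/49-1/8>0$.

For $Q<5/22$ we have $0<Q(10-44Q)\le25/44$ and $2U>1.3$. Hence $\partial_XY>6/7-0.44>0$, and it suffices to take $X=3/7$. There $U\le(U^2+0.64)/1.6\le0.668+1.25Q$. Using $27Q^3\ge Q-2/27$, we get

$$Y\ge0.183-2.76Q+7.8Q^2+27Q^3\ge0.108-1.76Q+7.8Q^2 .$$

The discriminant is again negative, so $Y>0$.

No asymmetric solution has $r_*\le r\le3/7$. The maximum of $\Psi$ is therefore the product point. The constraints on the masses are closed, so the bound also applies to limits of types. This proves the Proposition. $\square$

## V. From the moments to a typical sample

We now prove the lower bound on $S_C^0$, which completes Theorem 1. We combine the second moment with concentration, following an idea of Frieze [13]. Because metastability is a hard constraint, we must also repair the configurations after a small change of the sample.

A *chain* is a connected component of the graph formed by the matched vertices and the satisfied edges between them. On the tree a chain continues at each step with probability $2r<1$. Given a small $\epsilon>0$, choose $L$ so that the root lies on a chain of more than $L$ vertices with probability below $\epsilon/2$. Call a configuration *good* if at most $\epsilon N$ vertices lie on such chains.

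Round $\nu_p$ symmetrically in the spin, and alter $O(1)$ labels to meet the parity conditions. This gives a realizable type with zero magnetization and frustrated fraction $p_N\to p$. Let $Z$ count the good metastable configurations with zero magnetization and fraction $p_N$. Lemma 2 and the Proposition give

$$\mathbb EZ\ge e^{Ns(p)-o(N)},\qquad\mathbb EZ^2\le e^{2Ns(p)+o(N)}.$$

By the Paley–Zygmund inequality, the set $\mathcal G$ of samples with $Z\ge\mathbb EZ/2$ has probability $e^{-o(N)}$.

Define the distance between two samples as the number of vertices at which some half-edge has a different partner or coupling. The distance to $\mathcal G$ changes by at most four under a switching or a change of one coupling. By Azuma's inequality it is w.h.p. $o(N)$. So a typical simple sample $(G',J')$ agrees with some $(G,J)\in\mathcal G$ outside a set $V_0$ of $o(N)$ vertices.

Take a configuration $\sigma$ counted by $Z$ on $(G,J)$. Start from $W=V_0$. As long as some vertex outside $W$ has fewer than two satisfied edges leading outside $W$, add it to $W$.

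Consider the number of satisfied edges leaving $W$, initially at most $3|V_0|$. Adding a matched vertex does not increase it, and adding an unmatched vertex decreases it. At most $3|V_0|$ unmatched vertices are therefore added. Call these vertices and those of $V_0$ *seeds*. Tracing the additions backwards, every other vertex of $W$ lies on a chain containing a neighbour of a seed. There are at most $12|V_0|$ such chains, so

$$|W|\le(4+12L)|V_0|+\epsilon N\le2\epsilon N .$$

Let $\sigma'$ minimize the energy of $(G',J')$ among the configurations equal to $\sigma$ outside $W$. The spins in $W$ are stable by minimality. Every other spin keeps two satisfied edges. Thus $\sigma'$ is metastable.

Its energy differs from that of $\sigma$ by at most $12\epsilon N$, and $|\sum_v\sigma'_v|\le4\epsilon N$. The map $\sigma\mapsto\sigma'$ is at most $e^{Nh(2\epsilon)}$ to one, where $h$ is the binary entropy. The sample $(G',J')$ therefore has at least $e^{N(s(p)-h(2\epsilon))-o(N)}$ such configurations. Since $\epsilon$ is arbitrary, Theorem 1 follows. $\square$

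## VI. Below the critical energy

We show that below $E_*$ the configurations dominating the annealed count force an eigenvalue which a typical sample does not have.

Let $\mathsf A_J$ be the signed adjacency matrix. We use the following known fact. For $\kappa\in\{-1,0,1\}$ and every $\epsilon>0$, w.h.p.

$$\big\|\mathsf A_J-(3\kappa/N)\mathbf 1\mathbf 1^T\big\|\le2\sqrt2+\epsilon. \tag{14}$$

For $\kappa=\pm1$ this is Friedman's theorem [14]. For $\kappa=0$ it follows from the theorem of Mohanty, O'Donnell and Paredes [15]. That theorem gives the bound for a uniform signing of any cubic graph whose balls of some radius $\gg(\ln\ln N)^2$ contain at most one cycle. A random cubic graph has this property w.h.p.

For $p\le1/20$ one has $s(p)<0$, so small windows are w.h.p. empty and Theorem 2 is immediate. We assume $p>1/20$ and $\Delta=E_*-E>0$.

### A. An eigenvector on the tree

Let $\theta$ be the larger root of

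$$\theta^2-(1-r)\theta+r=0. \tag{15}$$

It equals $1/\sqrt2$ at $r=r_*$. For $r\le r_*$ one has $d\theta/dr=-(1+\theta)/(2\theta-1+r)\le-1$. Hence $\theta-1/\sqrt2\ge r_*-r\ge\Delta/3$.

We use the Kesten–Stigum martingale [16], whose relation to outlying eigenvectors is familiar from [17]. Put $f(1)=\theta$ and $f(-1)=1$. For vertices $u\ne v$ of the tree, let $P_{uv}$ be the product of the $\tau$ along the path from $u$ to $v$, and let $t_{uv}$ be its last factor. For $\ell\ge1$ define

$$\psi_\ell(u)=(2\theta)^{-\ell}\sum_{{\rm dist}(u,v)=\ell}P_{uv}f(t_{uv}).$$

Given an edge of value $t$, the sum of $\tau f(\tau)$ over the two edges beyond it has mean $2\theta f(t)$, by (15). For $t=1$ its variance is $2r(1-2r)(1+\theta)^2$, which is bounded away from zero.

Thus $\psi_\ell(u)$ is a martingale. Its next increment is a sum of $3\cdot2^{\ell-1}$ conditionally independent centred terms, each of size $O((2\theta)^{-\ell})$. Since $2\theta^2>1$, the sum $V=\sum_{\ell\ge1}(2\theta^2)^{-\ell}\ge1$ is finite, and $\psi_\ell$ has an $L^2$ limit $\psi$. Orthogonality of the increments and Azuma's inequality give

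$$\mathbb E\psi^2\ge c_1V,\qquad\mathbb E\psi_\ell^4\le c_2V^2,$$

with absolute positive constants.

For adjacent $u,v$, let $\phi(u,v)$ be the part of $\psi(u)$ coming from paths through $v$. Then $2\theta\tau_{uv}\phi(u,v)=\psi(v)-\phi(v,u)$. Using this relation in both directions,

$$\sum_{v\sim u}\tau_{uv}\psi(v)=\sum_{v\sim u}\Big[2\theta\phi(u,v)+\frac{\psi(u)-\phi(u,v)}{2\theta}\Big]=\Big(2\theta+\frac1\theta\Big)\psi(u).$$

The eigenvalue exceeds $2\sqrt2$ by $2(\theta-1/\sqrt2)^2/\theta\ge2\Delta^2/9$. For a large fixed $\ell$, the local function $\chi=\psi_\ell/(\mathbb E\psi^2)^{1/2}$ therefore satisfies

$$\mathbb E\Big[\chi(u)\sum_{v\sim u}\tau_{uv}\chi(v)-2\sqrt2\,\chi(u)^2\Big]>\frac{\Delta^2}5,\qquad\mathbb E\chi(u)^4<C_0,\qquad\mathbb E\,\sigma_u\chi(u)=0, \tag{16}$$

where $C_0$ is absolute.

On the finite graph take $x_u=\sigma_u\chi(u)$, setting it to zero where the neighbourhood is not a tree. If the three empirical averages are close enough to the means in (16), this vector contradicts (14) for a small fixed $\epsilon$. Hence w.h.p. every configuration in the window is exceptional for one of three local functions. Lemma 2(b) and Markov's inequality give the strict inequalities of Theorem 2.

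### B. The size of the splitting

Let $\kappa=0$, and define

$$F=\frac1N\max\Big\{\langle x,\mathsf A_Jx\rangle-2\sqrt2\,\|x\|^2:\ \sum_ux_u^4\le C_0N\Big\}.$$

By (14), $F\le\Delta^2/10$ w.h.p. Also, $F$ is unchanged when $J$ is replaced by $\tau$.

For fixed $\sigma$ the $\tau$ are independent uniform signs. Count the metastable configurations with frustrated fraction $p'$ only on samples with $F\le\Delta^2/10$. Their mean number is

$$e^{Ns(p')+O(\ln N)}\,\mathbb P'(F\le\Delta^2/10). \tag{17}$$

Under $\mathbb P'$ the frustrated edges are fixed and the remaining half-edges are paired uniformly. For $p'$ close to $p$ and large $N$, (16) and the local concentration used in Lemma 2 give $\mathbb P'(F\ge\Delta^2/5)\ge1/2$.

Generate this pairing from a uniform permutation $\pi$ by joining positions $2i-1$ and $2i$. Talagrand's inequality for permutations [18, Theorem 5.1] implies that, for any set $\mathcal A$,

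$$\mathbb P'(\mathcal A)\,\mathbb P'\big(d(\pi,\mathcal A)\ge t\big)\le e^{-t^2/16},\qquad d(\pi,\mathcal A)=\sup_{\gamma\ge0,\ \|\gamma\|_2\le1}\ \min_{\pi'\in\mathcal A}\sum_{i:\,\pi(i)\ne\pi'(i)}\gamma_i .$$

Take $\mathcal A=\{F\le\Delta^2/10\}$, and suppose that $F(\pi)\ge\Delta^2/5$, with maximizer $x$. Give both positions of a pair joining $u$ and $v$ the weight $\gamma_i=x_u^2+x_v^2$. Then $\|\gamma\|_2^2\le12C_0N$.

In passing from $\pi$ to $\pi'$, the half-edges of the destroyed pairs are paired again among themselves. Since $2|x_ux_v|\le x_u^2+x_v^2$, the quadratic form at $x$ changes by at most $2\sum_{\pi(i)\ne\pi'(i)}\gamma_i$. For $\pi'\in\mathcal A$ it must drop by at least $\Delta^2N/10$. Therefore

$$d(\pi,\mathcal A)\ge\frac{\Delta^2\sqrt N}{20\sqrt{12C_0}}.$$

It follows that $\mathbb P'(\mathcal A)\le2e^{-c\Delta^4N}$ with an absolute $c>0$. Summing (17) over the window and applying Markov's inequality completes the proof of Theorem 2. $\square$

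## VII. The highest energies

As in McKay's bound for independent sets [19], we use the fact that solutions come in large families.

Call a satisfied edge $uv$ *free* if its neighbourhood of radius two is a tree, both $u$ and $v$ are matched, and their other satisfied edges lead to unmatched vertices. Flipping $u$ and $v$ then preserves metastability and the energy. Free edges have positive density in the tree process at $E_+$.

Apply Lemma 2(b) at $E_+$, with $f$ the number of free edges at a vertex and $\epsilon$ half its mean. Since $S_{\rm ann}(E_+)=0$, a small window around $E_+$ contains w.h.p. no exceptional configuration.

Any other configuration in the window has $c'N$ free edges at mutual distance at least five, where $c'>0$ does not depend on $\delta$. These can be flipped independently, which gives $\mathcal N(E_+,\delta)\ge2^{c'N}$. For small $\delta$, Lemma 2(a) and Markov's inequality exclude this w.h.p. The window is therefore empty.

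Above the window, the mean number of metastable configurations is exponentially small. Theorem 3 follows with $E_1=E_+-\delta$. $\square$

## VIII. Conclusion

For the binary spin glass of connectivity three, the annealed entropy is exact on $[E_*,-3/5]$, and this interval cannot be extended downwards. The temperature $1/S'_{\rm ann}(E_*)$ is

$$T_*=\frac{2}{\ln[98/(8+9\sqrt2)]}=1.2874\ldots,$$

to be compared with $2.039$ in [4].

Equation (15) explains the difference. The energy $-15/14$ solves $2\theta=1$, the condition for a uniform or staggered perturbation to grow on the tree. The energy $E_*$ solves $2\theta^2=1$, the analogue for metastable configurations of the usual spin glass criterion [20].

We have not determined the quenched entropy below $E_*$, nor the magnetized branch of the ferromagnet below $-15/14$. At high energy, Theorems 1 and 3 show that the annealed formula stops being exact somewhere in $[-0.6,E_+)$, an interval of length about $0.03$. The precise point remains open.
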